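# A Larger Achievable Region for Half-Duplex Causal Cognitive Radio Channels, and the Capacity Region of a Deterministic Class

Claude

*Autonomous unpublished manuscript*

**Abstract.** An achievable rate region is derived for the discrete memoryless causal cognitive radio channel with a half-duplex cognitive source. It contains the regions of Chatterjee, Wong and Oyman and of Mirmohseni, Akhbari and Aref. On an explicit channel, it also contains a rate pair that cannot be reached, at any block length, if the cognitive source uses its observations only to decode part of the primary message. The multi-letter form of the region gives the exact capacity region, in single-letter form, of a class of additive deterministic channels. In this class the primary input enters linearly, the cognitive input enters arbitrarily, and either a detectability condition on silence holds or one cross link is absent.

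## I. Introduction

In the causal form of the cognitive radio channel of [2], the cognitive source learns about the primary message only by listening. Chatterjee, Wong and Oyman [1] formulated a discrete memoryless model of the half-duplex causal cognitive radio channel (HD-CCRC) and proved an inner bound for it. Following Kramer [3], their listen-transmit schedule carries information, but only information about the primary message.

Further schemes based on partial decode-forward and binning appear in [4], [5] and [6]. The general inner bound of Mirmohseni, Akhbari and Aref [5] is described in [6] as the best known. It is tight for degraded and semi-deterministic channels under strong interference conditions [5]. For Gaussian half-duplex channels, [7] and [8] give constant-gap results.

Exact capacity results are available for several related deterministic models:

- injective interference channels without cooperation [10];
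- linear channels with conferencing sources [11];
- Z-channels with full-duplex cribbing [12];
- linear half-duplex relay channels, which require a random schedule [9].

An exact result for the HD-CCRC faces a further obstacle. The cognitive source may need the schedule for its own message, and then the primary source does not know when it is being heard. We prove three results.

1. For every discrete memoryless HD-CCRC, Theorem III.1 gives an inner bound that contains those of [1] and [5] (Theorem IV.1).
2. On an explicit channel, this bound contains $(R_P,R_C)=(4/3,\log 3)$, while every decoding-based scheme with $R_C=\log 3$ has $R_P\le 10/9$ (Theorem IV.2). This covers the schemes of [1], [4], [5], [6] and their multi-letter extensions.
3. Theorem V.1 gives the capacity region of additive deterministic channels that are linear in the primary input, provided that silence is detectable in the sense of Section V or one cross link is absent. No strong interference or degradedness condition is needed.

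The capacity region of the general HD-CCRC is not determined here.

Several ingredients are borrowed. The superposition structure follows [1], and binning toward both destinations follows [13]. Forwarding unbinned compression indices with backward decoding is the method of [14]. Related uses of compression appear in [15] and [16], and related ways of listing error events in [20]. Linear hashing of additive signals goes back to [17] and [18]. The side information in our converse is modeled on [10] and [6], in which the overheard signal is absent or is not switched by the cognitive source.

## II. The Channel Model

We use the model of [1]. The primary source $S_P$ sends $X$. The state $S\in\{l,t\}$ and the symbol of the cognitive source $S_C$ are merged into one input $Z$, with $Z=\phi$ exactly when $S=l$. All alphabets are finite, and the channel law is $p(y_P,y_C,v|x,z)$. The observation $V$ of $S_C$ equals the erasure symbol $e$ when $Z\ne\phi$.

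The messages $M_P$ and $M_C$ are independent and uniform, with rates $R_P$ and $R_C$. The sequence $X^n$ is a function of $M_P$, and $Z_i$ is a function of $(M_C,V^{i-1})$. The destinations $D_P$ and $D_C$ estimate their messages from $Y_P^n$ and $Y_C^n$. The capacity region is the closure of the set of pairs attainable with vanishing average error probability. Logarithms are binary, and $\alpha=\Pr[Z=\phi]$.

## III. An Achievable Region with Compression and Joint Binning

We first outline the scheme. In block $b$, the primary message has four parts $m_{0,b},\dots,m_{3,b}$, and the cognitive message has two parts $m_{4,b},m_{5,b}$. Part $j$ has rate $R_j$. Parts 0, 2 and 4 are common, and the others are private.

The cognitive source decodes parts 0 and 1, and compresses its observation to an index $f_b$. In the next block it selects three codewords jointly: one for both destinations, one for $D_C$, and one that carries $f_b$ to $D_P$. Table I lists the codewords. Each codeword $Q$ is superposed on its parents $\mathrm{pa}\,Q$. We write $U=(U_0,U_1)$, $W=(W_0,W_1)$ and $J=(J_0,J_P,J_C)$. The bin indices $i_0,i_P,i_C$ have rates $L_0,L_P,L_C$.

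**Table I. Codewords in block $b$**

| Codeword | Parents | Own index | Index rate |
|---|---|---|---|
| $U_0$ | none | $m_{0,b-1}$ | $R_0$ |
| $U_1$ | $U_0$ | $m_{1,b-1}$ | $R_1$ |
| $W_0$ | $U_0$ | $m_{0,b}$ | $R_0$ |
| $W_1$ | $U,W_0$ | $m_{1,b}$ | $R_1$ |
| $N$ | $U_0,W_0$ | $m_{2,b}$ | $R_2$ |
| $X$ | $U,W,N$ | $m_{3,b}$ | $R_3$ |
| $J_0$ | $U_0$ | $(m_{4,b},i_0)$ | $R_4+L_0$ |
| $J_C$ | $U_0,J_0$ | $(m_{5,b},i_C)$ | $R_5+L_C$ |
| $J_P$ | $U,J_0$ | $(f_{b-1},i_P)$ | $\hat R+L_P$ |
| $\hat V$ | $U,W,J_0,J_P$ | $f_b$ | $\hat R$ |

**Table II. Decoders in block $b$**

| Node | Observation $O$ | Tested set $\mathcal D$ | Own index known for | Wanted items |
|---|---|---|---|---|
| $S_C$ | $V,Z$ | $U,W$ | $U$ | $m_{0,b},m_{1,b}$ |
| $D_P$ | $Y_P$ | all but $J_C$ | $W,\hat V$ | $m_{0,b-1},m_{1,b-1},m_{2,b},m_{3,b},f_{b-1}$ |
| $D_C$ | $Y_C$ | $U_0,W_0,N,J_0,J_C$ | $W_0$ | $m_{0,b-1},m_{4,b},m_{5,b}$ |

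Fix a decoder from Table II. Let $\mathcal G\subseteq\mathcal D$ consist of codewords whose own indices are unknown and have positive rate. Suppose that at least one of them carries a wanted item of positive rate. Then $\mathcal G$, together with its descendants in $\mathcal D$, forms an *error set* $\mathcal E=\langle\mathcal G\rangle$. Let $R(\mathcal E)$ be the total rate of the unknown own indices in $\mathcal E$, and put

$$\Phi(\mathcal E)=\sum_{Q\in\mathcal E}H(Q|\mathrm{pa}\,Q)-H(\mathcal E|\mathcal D\setminus\mathcal E,O).$$

**Theorem III.1.** *For a discrete memoryless HD-CCRC, fix a distribution on finite alphabets of the form*

$$\Big[\prod_{Q\in\{U_0,U_1,W_0,W_1,N,X\}}p(q|\mathrm{pa}\,q)\Big]\,p(j,z|u)\,p(y_P,y_C,v|x,z)\,p(\hat v|v,z,\mathrm{pa}\,\hat v).$$

*Suppose that non-negative rates satisfy*

$$L_0>I(J_0;U_1|U_0),\tag{1a}$$
$$L_0+L_C>I(J_0,J_C;U_1|U_0),\tag{1b}$$
$$L_0+L_P+L_C>I(J_0;U_1|U_0)+I(J_C;U_1,J_P|U_0,J_0),\tag{1c}$$
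$$\hat R>I(\hat V;V,Z|\mathrm{pa}\,\hat V),\tag{1d}$$
$$R(\mathcal E)<\Phi(\mathcal E)\quad\text{for every error set of every decoder.}\tag{1e}$$

*If $\hat V$ is constant, $\hat R=0$ is allowed in place of (1d). Then the pair $R_P=R_0+R_1+R_2+R_3$, $R_C=R_4+R_5$ lies in the capacity region.*

*Proof.* We use typicality as in [19], with small constants that increase from one step to the next. The symbol $\delta(\epsilon)$ denotes terms that vanish with these constants. Besides the conditional typicality lemma and the covering lemma [19, Sec. 2.5 and Lemma 3.3], we use the following count of typical sequences.

Suppose that the codewords in $\mathcal E$ are drawn from their parents, and that fixed sequences $\mathcal F$ include all parents outside $\mathcal E$. Then $(\mathcal E,\mathcal F)$ is typical with probability at most

$$2^{-n[\sum_{Q\in\mathcal E}H(Q|\mathrm{pa}\,Q)-H(\mathcal E|\mathcal F)-\delta(\epsilon)]}.\tag{2}$$

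The matching lower bound holds when $\mathcal F$ is typical with a smaller constant.

**Codebook generation:** Use $B$ blocks of length $n$, with independent codebooks. For each $Q$ in Table I and each value of its own and its ancestors' indices, draw a sequence memorylessly from $p(q|\mathrm{pa}\,q)$. An index of rate zero takes one value. Fix $m_{0,0},m_{1,0},f_0,m_{0,B},m_{1,B}$ in advance.

**Encoding:** In block $b$, $S_P$ sends the codeword $X^n$ given by its indices. The cognitive source knows $U^n$ from the previous block. It chooses $(i_0,i_P,i_C)$ uniformly among the triples for which $(U^n,J^n)$ is typical. It then sends $Z^n$, drawn memorylessly from $p(z|u,j)$.

After the block, $S_C$ decodes $(m_{0,b},m_{1,b})$. It chooses $f_b$ so that $\hat V^n$ is typical with its parents and $(V^n,Z^n)$. A failed search returns a default index.

If $\hat R>0$, the last index $f_B$ is sent separately. In this case $\{J_P,\hat V\}$ is an error set of $D_P$, and

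$$\Phi(\{J_P,\hat V\})=I(J_P;Y_P|U,W,N,X,J_0)+I(\hat V;N,X,Y_P|\mathrm{pa}\,\hat V).$$

The second term is less than $\hat R$, by data processing and (1d). By (1e), the first term is therefore positive, so $p(y_P|x,z)$ depends on $z$ for some $x$. While $S_P$ repeats this $x$, $S_C$ delivers $f_B$ in $O(n)$ channel uses, independently of $B$.

**Decoding:** Each decoder lists the values of its unknown indices for which $(\mathcal D,O)$ is typical. It succeeds if the list is nonempty and every entry has the correct wanted items. The cognitive source works forward, and the destinations work backward. In this order, the known indices in Table II are available when needed.

**Error analysis:** It suffices to analyze one block in a system where a genie supplies the correct results of all decoding steps. If no step fails in that system, the actual system behaves identically.

*Binning.* Condition on a typical $U^n$. Let $\Omega$ count the admissible triples, and let $\mu=\mathbb E\,\Omega$. Two triples are independent unless they share a set of codewords $\mathcal B$ equal to $\{J_0\}$, $\{J_0,J_P\}$, $\{J_0,J_C\}$ or $\{J_0,J_P,J_C\}$. Let $L(\mathcal B)$ be the total bin rate of $\mathcal B$, and let

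$$\Delta(\mathcal B)=\sum_{Q\in\mathcal B}H(Q|\mathrm{pa}\,Q)-H(\mathcal B|U).$$

At most $2^{n[2L(J)-L(\mathcal B)]}$ ordered pairs share exactly $\mathcal B$. By (2), both members of such a pair are admissible with probability at most $2^{-n[2\Delta(J)-\Delta(\mathcal B)-\delta(\epsilon)]}$. Also $\mu\ge2^{n[L(J)-\Delta(J)-\delta(\epsilon)]}$. Hence

$$\operatorname{Var}\Omega/\mu^2\le\sum_{\mathcal B}2^{-n[L(\mathcal B)-\Delta(\mathcal B)-\delta(\epsilon)]}.$$

The four values of $\Delta$ are the right sides of (1a), (1a), (1b) and (1c). Thus $\Pr[\Omega<\mu/2]\to0$.

When $\Omega\ge\mu/2$, each admissible triple is selected with probability at most $2/\mu$. On this event, the joint law of the codebook and the selected triple is therefore at most twice the following law: pick a triple uniformly, and condition its three codewords to be typical with $U^n$. We bound the remaining errors under this second law. Under it, all other codewords keep their original distributions given their parents.

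*True codewords.* The sequences $(U,W,J,Z,V)^n$ and those tested by $D_C$ are typical with probability tending to one, by conditional typicality. The search for $f_b$ succeeds by (1d) and the covering lemma. Given $(U,W,J,Z,V,\hat V)^n$, the sequence $(N,X,Y_P)^n$ is memoryless with law $p(\cdot|u,w,z,v)$. So the true codewords also pass the test at $D_P$.

*False codewords.* Consider a candidate with a wrong wanted item, and let $\mathcal G$ be the set of codewords whose own indices are wrong. Then $\mathcal E=\langle\mathcal G\rangle$ is an error set. Given the true codewords, their indices and the observation, the candidate's codewords in $\mathcal E$ are fresh draws from their parents. This includes $\hat V^n$, because $f_b$ was chosen using only the codebook attached to the true parents.

By (2), the candidates with a given $\mathcal E$ contribute at most $2^{n[R(\mathcal E)-\Phi(\mathcal E)+\delta(\epsilon)]}$, which vanishes by (1e).

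Finally, fix a good realization of the codebooks and of the encoder's randomness. Letting $n\to\infty$ and then $B\to\infty$ completes the proof. ∎

**Remark III.1.** The proof uses only that the channel is memoryless. It therefore also applies when $k$ channel uses are treated as one. Let $\mathcal R_k$ be the closure of the resulting region, with rates divided by $k$. Every $\mathcal R_k$ lies in the capacity region.

**Remark III.2.** Placing $S$ inside $U_0$ gives a schedule known to both sources, as in [1]. In general the schedule may depend on $M_C$ and on earlier observations.

## IV. Strict Inclusion of the Achievable Regions of [1] and [5]

Let $\mathcal R_{CWO}$ be the region of [1, Theorem III.1]. In its input distribution we allow $(U_{Cco},U_{Cpr})$ to depend on $T_{P1pr}$, as the binning step there intends. This can only enlarge that region. Let $\mathcal R_{MAA}$ be the region of [5, Theorem 5], applied with cognitive input $Z$. Equation numbers of [5] refer to the arXiv version.

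**Theorem IV.1.** *For every discrete memoryless HD-CCRC, $\mathcal R_{CWO}\cup\mathcal R_{MAA}\subseteq\mathcal R_1$.*

*Proof.* Take $J_P$ and $\hat V$ constant, and $\hat R=L_P=0$. Identify $(U_0,U_1,W_0,W_1,N,J_0,J_C)$ with

- $((S,T_{P1co}),T_{P1pr},X_{P1co},X_{P1pr},X_{P2co},U_{Cco},U_{Cpr})$ for [1];
- $((Q,T_c),T_p,U_{1c},U_{1p},V_{1c},U_{2c},U_{2p})$ for [5].

The four primary rates are identified accordingly. Put

$$\iota=I(J_0;U_1|U_0),\qquad \iota'=I(J_C;U_1|U_0,J_0),\qquad \nu=I(J_0;J_C|U_0).$$

Consider a subset $\mathcal F\subseteq\mathcal D$ that is closed under taking parents. By the factorization, $\sum_{Q\in\mathcal F}H(Q|\mathrm{pa}\,Q)-H(\mathcal F)$ equals $\iota$ if $\mathcal F$ contains both $U_1$ and $J_0$, and equals zero otherwise. Applying this to $\mathcal D$ and to $\mathcal D\setminus\mathcal E$ gives

$$\Phi(\mathcal E)=I(\mathcal E;O|\mathcal D\setminus\mathcal E)+\begin{cases}\iota&\text{at }D_P,\text{ if }U_1\in\mathcal E\text{ or }J_0\in\mathcal E,\\0&\text{otherwise.}\end{cases}\tag{3}$$

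For [1], keep the cognitive rate split and take $L_0=\iota+\delta$ and $L_C=\iota'$. Then (1a)–(1c) hold for every $\delta>0$.

For [5], let $x=(\nu-L_{2p})^+$ and take

$$L_0=L_{2c}-x+\delta,\quad L_C=(L_{2p}-\nu)^+,\quad R_5=(R_{2p}-x)^+,\quad R_4=R_C-R_5.$$

Now (1b) and (1c) follow from [5, (21)]. Condition (1a) follows from [5, (19)] if $x=0$, and from (1b) otherwise. The index rate of $J_0$ is at most $R_{2c}+L_{2c}+\delta$. The index rates of $J_0$ and $J_C$ sum to $R_C+L_{2c}+L_{2p}-\nu+\delta$. If $R_5>0$, the index rate of $J_C$ is $R_{2p}+L_{2p}-\nu$. If $R_5=0$, then $\langle J_C\rangle$ and $\langle N,J_C\rangle$ are not error sets.

Table III lists all possible error sets. For $\delta=0$, the inequality cited in each row implies $R(\mathcal E)\le\Phi(\mathcal E)$.

**Table III. Error sets and earlier constraints**

| Node | Error set | In [1] | In [5] |
|---|---|---|---|
| $S_C$ | $\langle W_1\rangle$, $\langle W_0\rangle$ | (3a), (3b) | (38), (39) |
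| $D_P$ | $\langle X\rangle$, $\langle N\rangle$ | (3c), (3d) | (22), (27) |
| $D_P$ | $\langle X,J_0\rangle$, $\langle N,J_0\rangle$ | (3e), (3f) | (28), (30) |
| $D_P$ | $\langle U_1\rangle$, $\langle U_1,N\rangle$ | (3g), (3h) | (25), (24) |
| $D_P$ | $\langle U_1,J_0\rangle$, $\langle U_1,N,J_0\rangle$ | (3i), (3j) | (26), (29) |
| $D_P$ | $\langle U_0\rangle$ | (3l) | (23) |
| $D_C$ | $\langle J_C\rangle$, $\langle N,J_C\rangle$ | (3m), (3o) | (32), (35) |
| $D_C$ | $\langle J_0\rangle$, $\langle N,J_0\rangle$ | (3n), (3p) | (37), (36) |
| $D_C$ | $\langle U_0\rangle$ | (3r) | (33) |

Each implication follows from (3) and these four facts.

1. Every error set of $D_P$ contains $X$. Adjoining the remaining auxiliary variable, $X_{P2pr}$ or $V_{1p}$, does not change $I(\mathcal E;Y_P|\mathcal D\setminus\mathcal E)$. Omitting variables from the first argument can only decrease it.
2. If $J_0\notin\mathcal E$ and $\mathcal F=\mathcal D\setminus(\mathcal E\cup\{J_0\})$, then $I(\mathcal E;O,J_0|\mathcal F)=I(\mathcal E;O|J_0,\mathcal F)+I(\mathcal E;J_0|\mathcal F)$. At $D_P$ the last term is $\iota$ if $U_1\in\mathcal E$, and zero otherwise. At $D_C$ it is $\nu$.
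3. For [1], splitting on $S$ produces the weights $\alpha$ and $1-\alpha$, together with $I(S;O)$ when $U_0\in\mathcal E$. The variables $W$ are constant given $S=t$, and $T_{P1co},U_1,N,X_{P2pr},J_0,J_C$ are constant given $S=l$. The subtracted terms equal $\nu+\iota'$ in (3m) and (3o), and $\iota+\iota'$ in (3n), (3p) and (3r).
4. At $S_C$, $I(\mathcal E;V|J,\mathcal D\setminus\mathcal E)\le I(\mathcal E;V|Z,\mathcal D\setminus\mathcal E)=\Phi(\mathcal E)$, because $(J,Z)$ is independent of $(W,X)$ given $U$.

Now multiply $R_0,\dots,R_5$ by $1-\eta$. Every error set carries a message of positive rate, so (1e) holds strictly for small $\delta>0$. Let $\eta\to0$. ∎

To show strictness, we bound a whole family of schemes at once. Call a sequence of codes *decoding-based* if there is a function $K$ of $M_P$ such that, with probability tending to one,

- $K$ agrees with a function of $(M_C,V^n)$, and
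- $Z^n$ agrees with a function of $(M_C,K)$.

The partial decode-forward schemes of [1], [4], [5, Theorem 5] and [6] have this form, with $K$ the collection of all message parts decoded by $S_C$. Their multi-letter extensions and time-shared combinations have it too.

Consider the following channel over $\mathbb F_2$. The primary input is $X=(X',X'')$. A transmit symbol is a pair $(Z',Z'')$, and we set $Z'=Z''=0$ when $Z=\phi$. The outputs are

$$Y_P=(X',Z',S),\qquad Y_C=(X''+Z'',S),\qquad V=X'+X''\ \text{ if }Z=\phi.\tag{4}$$

**Theorem IV.2.** *For the channel (4), $(4/3,\log3)\in\mathcal R_1$. If a decoding-based sequence of codes has vanishing error probability and rates tending to $(R_P,\log3)$, then $R_P\le10/9$.*

*Proof.* Let $h=\log3-2/3$, the binary entropy of $1/3$.

For the first claim, let $X$ be uniform and independent of $Z$. Take $\alpha=1/3$, with uniform transmit symbols. Set $N=X''$, $J_P=(Z',S)$, $J_C=(Z'',S)$ and $\hat V=V$, and let $U,W,J_0$ be constant. Take $R_0=R_1=R_4=L_C=0$, $L_0=\delta$, $L_P=h$ and $\hat R=1/3+\delta$. Then (1a)–(1d) hold.

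As $\delta\to0$, the constraints at $D_P$ reduce to

$$R_3<1,\qquad R_2+R_3<4/3,\qquad h<\log3,\qquad R_2+R_3+h<1+\log3.$$

Those at $D_C$ reduce to $R_5<\log3$ and $R_2+R_5<1+h$. So $(R_2,R_3,R_5)$ can approach $(1/3,1,\log3)$.

For the second claim, let $\tilde Z^n$ be the function of $(M_C,K)$ in the definition. A tilde marks the variables produced by $(X^n,\tilde Z^n)$. They equal the actual ones with probability tending to one, so exchanging the two changes entropies by $o(n)$.

By Fano's inequality,

$$n\log3-o(n)\le H(\tilde Y_C^n|M_P)\le\sum_iH(\tilde Z_i'',\tilde S_i|K).$$

The pair $(Z'',S)$ takes three values. Pinsker's inequality therefore shows that $\alpha_i(k)=\Pr[\tilde Z_i=\phi|K=k]$ satisfies

$$\sum_i\mathbb E|\alpha_i(K)-1/3|=o(n).\tag{5}$$

Let $E_i=X_i'+X_i''$ and $nu=H(E^n|K)$. Given $K$, the sequence $X^n$ is independent of $M_C$, and $M_C$ determines the schedule $\tilde S^n$. By the chain rule and (5),

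$$H(\tilde V^n|K,M_C)\ge\sum_{i,k}\Pr[K=k]\,\alpha_i(k)\,H(E_i|E^{i-1},K=k)\ge nu/3-o(n).$$

By causality and (5), $H(V^n|M_C)\le\sum_iH(V_i|S_i)\le n/3+o(n)$. Since $S_C$ can recover $K$,

$$H(K)=I(K;V^n|M_C)+o(n)\le n(1-u)/3+o(n).$$

Next,

$$n\log3-o(n)\le I(M_C;\tilde Y_C^n|K)\le n(1+h)-H(X''^n|K)+o(n),$$

so $H(X''^n|K)\le n/3+o(n)$. Finally,

$$nR_P-o(n)\le H(K)+I(M_P;\tilde Y_P^n|K,M_C)=H(K)+H(X'^n|K).$$

Since $X'^n=E^n+X''^n$, these bounds give

$$R_P\le\max_{0\le u\le1}\Big[\frac{1-u}3+\min\{1,u+\tfrac13\}\Big]=\frac{10}9.\qquad∎$$

## V. The Capacity Region of a Class of Additive Channels

Let $X\in\mathbb F_q^m$, and let $Z$ range over any finite set containing $\phi$. Call the HD-CCRC *additive* if

$$Y_P=A_PX+a_P(Z),\qquad Y_C=A_CX+a_C(Z),\qquad V=A_VX\ \text{ if }Z=\phi.\tag{6}$$

Here $A_P,A_C,A_V$ are arbitrary matrices over $\mathbb F_q$, and $a_P,a_C$ are arbitrary vector-valued functions. The two interference signals are $G=A_CX$ and $T=a_P(Z)$.

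Let $\rho(A|A')$ be $\log q$ times the increase in rank when the rows of $A$ are appended to $A'$. Define

$$c=\alpha\,\rho(A_V|A_P,A_C),\qquad c'=\alpha\,\rho(A_V|A_P).\tag{7}$$

We assume that at least one of the following holds.

- **(i)** $a_P(z)-a_P(\phi)\notin A_P(\ker A_C)$ for every $z\ne\phi$.
- **(ii)** $a_P$ is constant.
- **(iii)** $A_C=0$.

Condition (i) says that $(Y_P,G)$ determines $S$, and it implies that $T$ determines $S$. It holds whenever $D_P$ can tell silence from transmission, as in (4).

**Theorem V.1.** *For an additive HD-CCRC satisfying (i), (ii) or (iii), the capacity region is the set of non-negative pairs for which*

$$R_P\le H(Y_P),\tag{8a}$$
$$R_P\le H(Y_P|T)+c',\tag{8b}$$
$$R_C\le H(Y_C|G),\tag{8c}$$
$$R_P+R_C\le H(Y_P)+H(Y_C|G,T),\tag{8d}$$
$$R_P+R_C\le H(Y_C)+H(Y_P|G,T)+c,\tag{8e}$$
$$R_P+R_C\le H(Y_P|G)+H(Y_C|T)+c,\tag{8f}$$
$$2R_P+R_C\le H(Y_P)+H(Y_P|G,T)+H(Y_C|T)+c,\tag{8g}$$
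$$R_P+2R_C\le H(Y_C)+H(Y_C|G,T)+H(Y_P|G)+c\tag{8h}$$

*hold for some $p(z)$, with $X$ uniform and independent of $Z$. This region equals the closure of $\bigcup_k\mathcal R_k$.*

Both halves of the proof use the following system. Its parameters $r$ and $\tau$ are the rates of the interference left unresolved at $D_C$ and at $D_P$.

$$\begin{aligned}
R_P&\le H(Y_P)-\tau,&&\text{(9a)}&\quad R_C&\le H(Y_C|G),&&\text{(9e)}\\
R_P&\le H(Y_P|G)+c+r-\tau,&&\text{(9b)}& R_C&\le H(Y_C|G,T)+\tau,&&\text{(9f)}\\
R_P&\le H(Y_P|G,T)+c+r,&&\text{(9c)}& R_C&\le H(Y_C)-r,&&\text{(9g)}\\
R_P&\le H(Y_P|T)+c',&&\text{(9d)}& R_C&\le H(Y_C|T)+\tau-r.&&\text{(9h)}
\end{aligned}$$

**Lemma V.1.** *If (9) holds for a real $r$ and some $\tau\ge0$, then (8) holds. If (8) holds, then (9) holds for some $r\in[0,H(G)]$ and $\tau\in[0,H(T)]$.*

*Proof.* The inequalities (8a)–(8h) follow, in order, from the combinations a, d, e, a+f, c+g, b+h, a+c+h and b+f+g of (9).

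For the other direction, put

$$p_1=R_P-c-H(Y_P|G,T),\qquad p_2=R_P-c-H(Y_P|G),$$
$$s_1=R_C-H(Y_C|G,T),\qquad s_2=R_C-H(Y_C|T).$$

Then $p_2\le p_1$ and $s_2\le s_1$, and (8f) gives $p_2+s_2\le0$. Take

$$r=\max\{0,p_1,p_2+s_1\},\qquad \tau=\max\{0,s_1,s_2+p_1\}.$$

The three relations give $r\ge p_2+\tau$ and $\tau\ge s_2+r$, which are (9b) and (9h). Inequalities (9c)–(9f) are immediate. Inequality (9a) follows from (8a), (8d) and (8g). Inequality (9g) follows from (8c), (8e) and (8h).

If $r>H(G)$, lower it to $H(G)$. Then (9b) follows from (9a). Also (9c) follows from (9d), because

$$H(Y_P|G,T)+H(G)-H(Y_P|T)=\rho(A_C|A_P)\ge c'-c.$$

If $\tau>H(T)$, lower it to $H(T)$. Then (9f) follows from (9e), and (9h) from (9g). ∎

The next lemma is a standard property of linear hashing.

**Lemma V.2.** *Let $\mathbb G$ be a finite vector space over $\mathbb F_q$, and let $\lambda\ge0$. Consider finitely many i.i.d. finite-alphabet sources $(\Theta,O)$ with $\Theta\in\mathbb G$. There are linear maps $\Lambda_k$ on $\mathbb G^k$ such that, for all of these sources,*

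$$H(\Lambda_k\Theta^k|O^k)=k\min\{\lambda,H(\Theta|O)\}-o(k).$$

*Proof.* Let $\ell=\lfloor k\lambda/\log q\rfloor$, and draw $\Lambda$ uniformly among the linear maps $\mathbb G^k\to\mathbb F_q^\ell$. For each $\Lambda$, the entropy is at most $k\min\{\lambda,H(\Theta|O)\}$. Two distinct vectors collide with probability $q^{-\ell}$. By Jensen's inequality, the average entropy is thus at least

$$-\mathbb E\log\big(p(\Theta^k|O^k)+q^{-\ell}\big)\ge\mathbb E\min\{-\log p(\Theta^k|O^k),\ \ell\log q\}-1.$$

By the law of large numbers, this is $k\min\{\lambda,H(\Theta|O)\}-o(k)$. The sum of the finitely many non-negative deficits has mean $o(k)$, so one map makes all of them $o(k)$. ∎

*Proof of Theorem V.1.*

**Achievability:** Fix $p(z)$ and a pair satisfying (8), and take $(r,\tau)$ from Lemma V.1. We say that we are in case (i) when neither (ii) nor (iii) holds. In that case we may assume $0<\alpha<1$ by continuity, so $H(T)\ge H(S)>0$.

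We apply Theorem III.1 to $k$ channel uses, with $(X^k,Z^k)$ i.i.d. The idea is to tell $S_C$ a linear hash of $G^k$ in advance. The same hash of the output at $D_C$ is then under the control of $S_C$, although $S_C$ need not know $G^k$ itself.

Let $\mathbb G$ be the image of $A_C$, and fix a complement of $\mathbb G$ in the output space of $D_C$. In these coordinates, write $a_C(Z)=(\Theta,\Theta')$ and $Y_C=(G+\Theta,\Theta')$. Let $\Lambda$ be given by Lemma V.2, with $\lambda=H(G)-r$, for the finitely many sources used below.

Let $D$ consist of rows of $A_V$ that extend a basis of the row space of $(A_P,A_C)$ to a basis of the row space of $(A_P,A_C,A_V)$. Then $DX$ is independent of $(A_PX,G,Z)$, and $\alpha H(DX)=c$.

Let $U_0,W_0,N,J_0$ be constant, and choose

$$U_1=\Lambda G^k,\qquad W_1=(DX)^k,\qquad J_P=T^k,\qquad J_C=(U_1+\Lambda\Theta^k,\ \Theta'^k).$$

The variable $J_C$ is a function of $(U_1,Z^k)$, so this distribution is admissible. By linearity, $J_C$ is also a function of $Y_C^k$.

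In case (i), take $\hat V=V^k$ and $\hat R=H(V^k|U,W,T^k)+\delta$. Otherwise take $\hat V$ constant and $\hat R=0$. In all cases $\hat V$ is a function of $(X^k,T^k)$.

Fix $\eta>0$, with $\eta<H(T)$ in case (i), and let $\tau'=(\tau-\eta)^+$. Set $R_0=R_2=R_4=0$ and

$$R_1=k(\min\{R_P,c\}-\eta)^+,\qquad R_3=k(R_P-c-\eta)^+,\qquad R_5=k(R_C-2\eta)^+,$$
$$L_0=\delta,\qquad L_P=k\tau',\qquad L_C=\max\{I(J_C;U),\ I(J_C;U,T^k)-k\tau'\}.$$

For any fixed $\delta>0$, conditions (1a)–(1d) hold, with the stated exception for constant $\hat V$. We show that every instance of (1e) holds with slack at least $k\eta-o(k)$. Terms of order $o(k)$, including $\delta$, are omitted from here on. In particular, the presence of the constant $J_0$ in an error set can be ignored.

For each single-letter observation $O$ used below, Lemma V.2 gives

$$H(O^k|U)=H(O^k)+H(U|O^k)-H(U)=k\min\{H(O),\ r+H(O|G)\}.\tag{10}$$

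*At $S_C$.* The only possible error set is $\langle W_1\rangle$, which requires $R_1>0$. The output reveals $DX$ in every listening slot, so $\Phi\ge kc\ge R_1+k\eta$.

*At $D_C$.* An error set requires $R_5>0$, and the constraint is $R_5+L_C<H(J_C)$. We have $H(Y_C)=H(G)+H(\Theta')$ and $H(Y_C|T)=H(G)+H(\Theta'|T)$. Lemma V.2 therefore gives

$$H(J_C|U)=H(\Lambda\Theta^k,\Theta'^k)=k\min\{H(Y_C)-r,\ H(Y_C|G)\},$$
$$H(J_C|U,T^k)=k\min\{H(Y_C|T)-r,\ H(Y_C|G,T)\}.$$

By (9e)–(9h),

$$H(J_C)-L_C=\min\{H(J_C|U),\ H(J_C|U,T^k)+k\tau'\}\ge k(R_C-\eta)=R_5+k\eta.$$

*At $D_P$.* The set $\langle X\rangle$ requires $R_3>0$, and has $\Phi=H(Y_P^k,\hat V|U,W,T^k)$. In case (i), apply (10) to $O=(Y_P,V,DX,T)$ and subtract $H(W,T^k|U)=kH(DX,T)$. By the choice of $D$,

$$H(Y_P,V|DX,T)=H(Y_P|T)+c'-c,\qquad H(Y_P,V|G,DX,T)=H(Y_P|G,T).$$

Hence, by (9c) and (9d),

$$\Phi=k\min\{H(Y_P|T)+c'-c,\ r+H(Y_P|G,T)\}\ge R_3+k\eta.$$

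In the other cases, the same computation without $V$ gives this formula without the term $c'-c$. The inequality still holds: under (ii), $R_P\le H(Y_P)=H(Y_P|T)$, and under (iii), $c'=c$.

All remaining error sets contain $J_P$ and $\hat V$. For these sets, $\hat R$ cancels against $H(\hat V|\mathrm{pa}\,\hat V)$. Since $(X,Y_P)$ determines $T$, the constraints become

$$\begin{aligned}
\langle J_P\rangle\ \ (\text{case (i) only}):&\quad k\tau'<kH(T),\\
\langle X,J_P\rangle\ \ (R_3>0):&\quad R_3+k\tau'<H(Y_P^k|U,W),\\
\langle U_1\rangle\ \ (R_1>0):&\quad R_1+R_3+k\tau'<kH(Y_P).
\end{aligned}$$

The first has slack $k\eta$ because $\tau'\le H(T)-\eta$. In the second, $W$ is independent of $(Y_P^k,U)$, so by (10) the right side is $k\min\{H(Y_P),\,r+H(Y_P|G)\}$. The slack then follows from (9a) and (9b). The third has slack $k\eta$ by (9a).

Letting $k\to\infty$ and then $\eta\to0$ shows that $(R_P,R_C)$ lies in the closure of $\bigcup_k\mathcal R_k$.

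**Converse:** Take a sequence of codes with vanishing error probability. We omit the $o(n)$ terms from Fano's inequality. Define

$$n\tau=H(T^n|M_P),\qquad n\gamma=H(G^n,V^n|M_C).$$

Since $(M_C,V^n)$ determines $Z^n$, we also have

$$n\gamma=H(Y_C^n,V^n|M_C)=H(Y_C^n,T^n,V^n|M_C).\tag{11}$$

Let $p(z)$ be the average distribution of $Z_1,\dots,Z_n$. Entropies without a time index refer to this $p(z)$, with $X$ uniform and independent of $Z$.

For any tuples $F,F'$ taken from $Y_P,Y_C,G,V,T,S,Z$, we have $\sum_iH(F_i|F_i')\le nH(F|F')$. To see this, choose the time index uniformly and add an independent uniform vector $\Xi$ to the primary input. Given $\Xi$, each listed variable changes by a known bijection. Removing the conditioning on $\Xi$ and on the time index can only increase the entropy. We use this bound without further comment.

*Primary rate.* First, $nR_P\le I(M_P;Y_P^n)=H(Y_P^n)-n\tau$, which gives (9a).

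The pair $(G^n,V^n)$ is a function of $(M_P,S^n)$. Therefore

$$I(M_C;G^n,V^n)\le I(M_C;G^n,V^n|M_P)\le H(S^n).$$

Bounding $H(Y_P^n)$ by $H(G^n,V^n)+H(Y_P^n|G^n,V^n)$ now gives

$$R_P\le\gamma+H(S)+H(Y_P|G,V)-\tau.\tag{12}$$

Also $nR_P\le H(Y_P^n|M_C)$. Adjoining $(G^n,V^n)$, or adjoining $V^n$ and using causality, gives

$$R_P\le\gamma+H(Y_P|G,V,Z),\qquad R_P\le H(Y_P,V|Z).\tag{13}$$

The second of these is (9d).

*Cognitive rate.* The bound $nR_C\le H(Y_C^n|M_P)$ gives (9e). Adjoining $T^n$ gives (9f).

The tuple $(M_C,V^{i-1},Y_{C,i})$ determines $(G_i,S_i)$. By (11), $n\gamma\le H(Y_C^n|M_C)+nH(V|G,S)$. Hence

$$R_C\le H(Y_C)+H(V|G,S)-\gamma.\tag{14}$$

Under (i), $V^n$ is a function of $(M_P,T^n)$, so

$$H(T^n,V^n)=n\tau+I(M_P;T^n,V^n)\le n\tau+H(V^n|M_C)\le n\tau+nH(V|S).$$

From $nR_C\le I(M_C;Y_C^n,T^n,V^n)$ and (11), we get

$$R_C\le\tau+H(V|S)+H(Y_C|T,V)-\gamma.\tag{15}$$

*Evaluation.* Put $r=\gamma-H(V|G,S)$. Then (14) is (9g). The first bound in (13) is (9c), because

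$$H(V|G,S)+H(Y_P|G,V,Z)=H(Y_P,V|G,Z)=H(Y_P|G,T)+c.$$

Under (i), each of $V$, $T$ and $(Y_P,G)$ determines $S$. Therefore

$$H(S)+H(V|G,S)+H(Y_P|G,V)=H(Y_P,V|G)=H(Y_P|G)+c,$$
$$H(V|S)+H(Y_C|T,V)=H(Y_C,V|T)=H(Y_C|T)+H(V|G,S).$$

So (12) is (9b) and (15) is (9h), and Lemma V.1 gives (8).

Only (9b) and (9h) used (i), so (8a)–(8e) hold for every additive channel. In the other two cases the remaining inequalities are redundant:

- Under (ii), (8f) coincides with (8e), (8g) is (8a)+(8e), and (8h) is (8c)+(8e).
- Under (iii), (8f) follows from (8d), (8g) is (8b)+(8d), and (8h) follows from (8c)+(8d).

Passing to a subsequence along which $p(z)$ converges completes the proof. ∎

**Remark V.1.** When $A_V=0$, (8) reduces to the inequalities of El Gamal and Costa [10]. Listening adds $c'$ to one single-rate bound and $c$ to four joint bounds. The information carried by the schedule is included exactly, through the entropies. In the achievability proof the schedule is independent of all primary variables, so on these channels $S_P$ need not know when $S_C$ listens.

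**Remark V.2.** In the linear deterministic model of [8], silence is the zero vector. Theorem V.1 covers the two one-sided versions of that model for all gains. It covers the two-sided version for all gains if $D_P$ also observes $S$. For additive channels that satisfy none of (i)–(iii), the inequalities (8a)–(8e) remain an outer bound, but we do not determine the capacity region.
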